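# A short proof of the corrected convergence theorem for split equality generalized mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahaman, Liou, Ahmad and Ahmad stated a convergence theorem for an iterative scheme that combines a monotone split equality equilibrium problem with two $k$-demi-contractive mappings in Hilbert spaces. As printed, with relaxation parameters in $(k,1)$, the theorem is false. We give a counterexample and a short proof of the corrected theorem, in which the parameters lie in a compact subinterval of $(0,1-k)$. The bound $1-k$ is sharp. Under the remaining original hypotheses, including demi-closedness and the existence of a common solution, the iterates converge weakly. They converge strongly if both mappings are demi-compact. The convergence proof rests on one descent inequality. That the scheme is well defined is proved by minimizing strongly convex functions, with no KKM, fixed point or minimax theorem. The original coercivity assumption and the condition $|r_{n+1}-r_n|\to0$ are not needed.

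**MSC:** 47H09; 47J25; 90C25

**Keywords:** split equality problem; equilibrium problem; demi-contractive mapping; Fejér monotonicity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $F:C\times C\to\mathbb R$. The equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with

$$F(x^*,x)\ge0,\quad\forall x\in C.\tag{1.1}$$

Given also a nonempty closed convex set $Q\subseteq H_2$ and bounded linear mappings $A:H_1\to H_3$, $B:H_2\to H_3$ between real Hilbert spaces, the split equality problem studied by Moudafi and Al-Shemas [2] asks for

$$x^*\in C,\ y^*\in Q\quad\text{with}\quad Ax^*=By^*.\tag{1.2}$$

Ma *et al.* [3] coupled two mixed equilibrium problems through (1.2). Rahaman *et al.* [4] extended this to the problem of finding $(x^*,y^*)\in C\times Q$ with

$$
\begin{aligned}
&F(\lambda_1x^*+(1-\lambda_1)b,x)+\langle Tx^*,x-x^*\rangle+\phi(x)-\phi(x^*)\ge0,&&\forall x,b\in C,\\
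&G(\lambda_2y^*+(1-\lambda_2)c,y)+\langle Sy^*,y-y^*\rangle+\varphi(y)-\varphi(y^*)\ge0,&&\forall y,c\in Q,\\
&Ax^*=By^*.
\end{aligned}\tag{1.3}
$$

Here $\lambda_1,\lambda_2\in(0,1]$ are fixed, $T,S$ are monotone, and $\phi,\varphi$ are convex. The problem of [3] is the case $\lambda_1=\lambda_2=1$, $T=S=0$.

The main result of [4], Theorem 3.1, asserts that scheme (3.1) below, which involves two $k$-demi-contractive mappings, converges to a solution of (1.3). **Its statement needs a correction.** It assumes $\alpha_n\in(k,1)$ and $0<\alpha\le\alpha_n\le\beta<1$, whereas its proof uses $1-k-\alpha_n>0$. Example 3.1 shows that the statement fails for every allowed $\beta\ge1-k$. We prove both of its conclusions for every $\beta<1-k$, without requiring $\alpha_n>k$. This covers every choice of $k,\alpha,\beta$ for which the printed statement is true.

The individual estimates in our convergence proof are known. The treatment of $Ax=By$ by a Landweber step in $H_1\times H_2$ is developed by Xu and Cegielski [5]. The estimate for a relaxed demi-contractive mapping, with the bound $1-k$, goes back to Măruşter [6] and Hicks and Kubicek [7]. Moudafi [8] combined it with a Landweber step. The passage to the limit in the equilibrium inequality is Minty's argument [9], used for bifunctions in [1, 10]. Sulaver [11, Theorem 4.1] recently tracked three analogous residuals for a different, viscosity-type scheme, quoting the resolvent theory of [10].

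The shortest route to the corrected theorem that we know from the literature combines that resolvent theory with the product and convergence theorems of Cegielski, Reich and Zalas [12, Sections 5 and 6] for regular sequences of operators. Cegielski [13, Example 2.14] treats the algorithm of [8] by these theorems. On that route one still needs the three one-step estimates and Minty's argument to verify the hypotheses, and one imports the existence theorem of [1].

In this paper we add the three estimates and pass to the limit directly. No resolvent operators, firm nonexpansiveness or regularity theory are used. We also replace the existence theory by a short minimization argument. Apart from elementary facts about weak convergence, the only result quoted without proof is the existence of a proximal point of a convex function.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $\rightharpoonup$ denotes weak convergence. Bounded sequences have weakly convergent subsequences, and convex lower semicontinuous functions are weakly lower semicontinuous. If $h=h_0+\frac12\|\cdot-z\|^2$, with $z\in H$ and $h_0$ proper, convex and lower semicontinuous, then $h$ has a unique minimizer $a$, the proximal point of Moreau [14], and

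$$h(x)\ge h(a)+\tfrac12\|x-a\|^2,\quad\forall x\in H.\tag{2.1}$$

**Definition 2.1** A mapping $P:H\to H$ with $\operatorname{Fix}(P)\ne\emptyset$ is *$k$-demi-contractive* if

$$\|Px-p\|^2\le\|x-p\|^2+k\|x-Px\|^2,\quad\forall x\in H,\ p\in\operatorname{Fix}(P).$$

On expanding the left side, this becomes

$$2\langle x-Px,x-p\rangle\ge(1-k)\|x-Px\|^2.\tag{2.2}$$

The mapping $I-P$ is *demi-closed at zero* if $x_n\rightharpoonup x$ and $x_n-Px_n\to0$ imply $Px=x$. The mapping $P$ is *demi-compact* (at zero) if every bounded sequence with $x_n-Px_n\to0$ has a strongly convergent subsequence.

Let $C\subseteq H$ be nonempty, closed and convex, let $F:C\times C\to\mathbb R$ and $T:C\to H$, and fix $\lambda\in(0,1]$. We assume the following for all $x,y,b\in C$:

- (A1) $F(\lambda x+(1-\lambda)b,x)=0$;
- (A2) $F(\lambda x+(1-\lambda)b,y)+F(\lambda y+(1-\lambda)b,x)\le0$;
- (A3) $\langle Tx-Ty,x-y\rangle\ge0$;
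- (A4) $F(\lambda x+(1-\lambda)b,\cdot)$ is convex and lower semicontinuous;
- (A5) $\limsup_{t\downarrow0}F(x+t(b-x),y)\le F(x,y)$;
- (A6) $\limsup_{t\downarrow0}\langle T(x+t(y-x)),y-x\rangle\le\langle Tx,y-x\rangle$.

These follow from the assumptions with the same labels in [4]. There (A5) is hemicontinuity, and (A6) is "weak upper semicontinuity" of $T$. The latter implies our (A6) whether it is read as continuity into the weak topology or, as it is used in [4], as weak upper semicontinuity of $x\mapsto\langle Tx,y-x\rangle$. We omit the coercivity assumption (A7) of [4].

**Definition 2.2** Let $D\subseteq H$ be nonempty and convex, not necessarily closed. We call $f:D\times D\to\mathbb R$ *admissible* if, for all $x,y\in D$:

- (B1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
- (B2) $f(x,\cdot)$, extended by $+\infty$ outside $D$, is convex and lower semicontinuous on $H$;
- (B3) $\limsup_{t\downarrow0}f(x+t(y-x),y)\le f(x,y)$.

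**Lemma 2.1** (Minty's argument) *Let $f$ be admissible and $w\in H$. If $f(y,w)\le0$ for all $y\in D$, then $w\in D$ and $f(w,y)\ge0$ for all $y\in D$.*

*Proof* Since $f(y,w)$ is finite, $w\in D$. For $w_t=w+t(y-w)$ with $0<t<1$,

$$0=f(w_t,w_t)\le tf(w_t,y)+(1-t)f(w_t,w)\le tf(w_t,y).$$

Divide by $t$ and apply (B3). $\square$

The next lemma is needed only to show that the iterates exist. Its conclusion is classical for closed $D$ [1, 10]. The proof adapts a perturbation device familiar from proofs of the minimax theorem; compare [15, Chapter VI].

**Lemma 2.2** *Let $f$ be admissible, $z\in H$ and $r>0$. There is exactly one $w\in D$ such that*

$$rf(w,y)+\langle y-w,w-z\rangle\ge0,\quad\forall y\in D.\tag{2.3}$$

*Proof* The bifunction $g(x,y)=rf(x,y)+\frac12\|y-z\|^2-\frac12\|x-z\|^2$ is admissible. Let $\mathcal K$ be the set of finite convex combinations $h=\sum_it_ig(y_i,\cdot)$ with $y_i\in D$. Inequality (2.1) applies to each such $h$, and by (B1) and (B2),

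$$\min h\le h\Big(\sum_lt_ly_l\Big)\le\sum_{i,l}t_it_lg(y_i,y_l)\le0.$$

Hence $m:=\sup_{h\in\mathcal K}\min h\le0$. For $j\ge1$ choose $h_j\in\mathcal K$ whose minimizer $a_j$ satisfies $h_j(a_j)\ge m-j^{-2}$.

Given $y\in D$, let $a_j'$ minimize $(jh_j+g(y,\cdot))/(j+1)\in\mathcal K$. By the definition of $m$ and (2.1),

$$(j+1)m\ge jh_j(a_j')+g(y,a_j')\ge jm-\frac1j+\frac j2\|a_j'-a_j\|^2+g(y,a_j').$$

Since $m\le0$, we obtain

$$g(y,a_j')+\frac j2\|a_j'-a_j\|^2\le\frac1j.\tag{2.4}$$

By (2.1), $g(y,\cdot)$ is bounded below and has bounded sublevel sets. So $\{a_j'\}$ is bounded and $a_j'-a_j\to0$. The sequence $\{a_j\}$, which does not depend on $y$, therefore has a weak cluster point $w$. For every $y\in D$, (2.4) and weak lower semicontinuity give $g(y,w)\le0$.

By Lemma 2.1, $w$ minimizes $g(w,\cdot)$, with minimum $0$. Then (2.1) gives $g(w,y)\ge\frac12\|y-w\|^2$, which is (2.3). If $w$ and $w'$ both solve (2.3), test each against the other and add. By (B1), $\|w-w'\|^2\le0$. $\square$

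**Lemma 2.3** *Assume (A1)–(A6), and let $\phi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Then*

$$f(x,y)=F(\lambda x+(1-\lambda)b,y)+\langle Tx,y-x\rangle+\phi(y)-\phi(x)$$

*is admissible on $\operatorname{dom}\phi$ and does not depend on $b\in C$.*

*Proof* Condition (B1) follows from (A1)–(A3). Condition (B2) follows from (A4), the assumptions on $\phi$ and the closedness of $C$. Condition (B3) follows from (A5), (A6) and the upper semicontinuity of $-\phi$.

Independence of $b$ is clear if $\lambda=1$. Let $\lambda<1$, take $a,y\in C$, and put $a_t=a+t(y-a)$. For $0<t<1$, the function $s\mapsto F(a_{\lambda t},a_s)$ is convex on $[0,1]$. It vanishes at $s=\lambda t$ and at $s=t$, by (A1) with $x=b=a_{\lambda t}$ and with $(x,b)=(a_t,a)$. Hence it is nonnegative at $s=1$. Letting $t\downarrow0$ and using (A5) gives $F(a,y)\ge0$. Both terms in (A2) are therefore zero, so the first term of $f$ vanishes for every $b$. $\square$

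**Lemma 2.4** (Opial [16]) *Let $\emptyset\ne\Omega\subseteq H$. If $\|z_n-p\|$ converges for each $p\in\Omega$ and every weak cluster point of $\{z_n\}$ lies in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

*Proof* The sequence is bounded. If $p,q$ are weak cluster points, then $\|z_n-p\|^2-\|z_n-q\|^2$ converges, and hence so does $\langle z_n,p-q\rangle$. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, and $p=q$. $\square$

## 3 Convergence results

We write $R$ for the second demi-contractive mapping, because [4] uses $Q$ for both this mapping and a set. Solutions of inequalities involving $\phi$ or $\varphi$ are understood to lie in the corresponding effective domain.

**Theorem 3.1** *Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $C\subseteq H_1$, $Q\subseteq H_2$ be nonempty, closed and convex. Assume that:*

- *$(F,T,\lambda_1)$ and $(G,S,\lambda_2)$ satisfy (A1)–(A6) on $C$ and $Q$, respectively;*
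- *$\phi:C\to\mathbb R\cup\{+\infty\}$ and $\varphi:Q\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous;*
- *$P:H_1\to H_1$ and $R:H_2\to H_2$ are demi-contractive with constants $k_1,k_2$, where $k=\max\{k_1,k_2\}\in(0,1)$, and $I-P$, $I-R$ are demi-closed at zero;*
- *$A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear, and $\Lambda=\|A\|^2+\|B\|^2>0$ is the sum of the spectral radii of $A^*A$ and $B^*B$;*
- *the set $\Omega$ of solutions of (1.3) in $\operatorname{Fix}(P)\times\operatorname{Fix}(R)$ is nonempty.*

*Let the parameters satisfy, for some $\alpha,\beta,\epsilon>0$,*

$$\alpha\le\alpha_n\le\beta<1-k,\qquad\epsilon<\gamma_n<\frac2\Lambda-\epsilon,\qquad r_n>0,\quad\liminf_{n\to\infty}r_n>0.$$

*Then, for any $(x_1,y_1)\in H_1\times H_2$, the scheme*

$$
\begin{cases}
F(\lambda_1u_n+(1-\lambda_1)b,u)+\langle Tu_n,u-u_n\rangle+\phi(u)-\phi(u_n)+\frac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0,&\forall u,b\in C,\\[2pt]
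G(\lambda_2v_n+(1-\lambda_2)c,v)+\langle Sv_n,v-v_n\rangle+\varphi(v)-\varphi(v_n)+\frac1{r_n}\langle v-v_n,v_n-y_n\rangle\ge0,&\forall v,c\in Q,\\[2pt]
x_{n+1}=\big((1-\alpha_n)I+\alpha_nP\big)\big(u_n-\gamma_nA^*(Au_n-Bv_n)\big),\\[2pt]
y_{n+1}=\big((1-\alpha_n)I+\alpha_nR\big)\big(v_n+\gamma_nB^*(Au_n-Bv_n)\big)
\end{cases}\tag{3.1}
$$

*defines a unique sequence, and:*

(I) *$\{(x_n,y_n)\}$ converges weakly to a point of $\Omega$;*

(II) *if $P$ and $R$ are demi-compact, the convergence is strong.*

*Proof* Let $f_1,f_2$ be the bifunctions given by Lemma 2.3 for the two sets of data. By Lemma 2.2, $u_n$ and $v_n$ exist and are unique.

In $H=H_1\times H_2$, put $D=\operatorname{dom}\phi\times\operatorname{dom}\varphi$ and

$$f\big((x,y),(x',y')\big)=f_1(x,x')+f_2(y,y'),\qquad L(x,y)=Ax-By,\qquad U(x,y)=(Px,Ry).$$

Then $f$ is admissible on $D$, $U$ is $k$-demi-contractive, and $I-U$ is demi-closed at zero. Also $L^*\xi=(A^*\xi,-B^*\xi)$, so $\|L^*\xi\|^2\le\Lambda\|\xi\|^2$. Varying one coordinate at a time shows that

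$$\Omega=\{p\in D:\ f(p,\cdot)\ge0,\ Lp=0,\ Up=p\}.$$

Write $z_n=(x_n,y_n)$ and $w_n=(u_n,v_n)$. The first two lines of (3.1), together with (B1), give

$$r_nf(z,w_n)\le\langle z_n-w_n,w_n-z\rangle,\quad\forall z\in D.\tag{3.2}$$

The last two lines read

$$z_{n+1}=s_n-\alpha_ne_n,\qquad\text{where }s_n=w_n-\gamma_nL^*Lw_n,\quad e_n=s_n-Us_n.$$

*Descent.* Let $p\in\Omega$. By (3.2) with $z=p$, by $Lp=0$, and by (2.2), respectively,

$$\langle z_n-w_n,w_n-p\rangle\ge0,\qquad\langle L^*Lw_n,w_n-p\rangle=\|Lw_n\|^2,\qquad2\langle e_n,s_n-p\rangle\ge(1-k)\|e_n\|^2.$$

Expanding one square in each case gives

$$
\begin{aligned}
\|w_n-p\|^2&\le\|z_n-p\|^2-\|z_n-w_n\|^2,\\
\|s_n-p\|^2&\le\|w_n-p\|^2-\gamma_n(2-\gamma_n\Lambda)\|Lw_n\|^2,\\
\|z_{n+1}-p\|^2&\le\|s_n-p\|^2-\alpha_n(1-k-\alpha_n)\|e_n\|^2.
\end{aligned}
$$

With $\delta=\min\{1,\epsilon^2\Lambda,\alpha(1-k-\beta)\}>0$, their sum yields

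$$\|z_{n+1}-p\|^2+\delta\big(\|z_n-w_n\|^2+\|Lw_n\|^2+\|e_n\|^2\big)\le\|z_n-p\|^2.\tag{3.3}$$

Thus $\|z_n-p\|$ is nonincreasing, and $z_n-w_n$, $Lw_n$ and $e_n$ tend to zero. Since $\{\gamma_n\}$ is bounded, also $z_n-s_n\to0$.

*Proof of (I).* Suppose that $z_n\rightharpoonup q$ along a subsequence. Along it, $w_n\rightharpoonup q$ and $s_n\rightharpoonup q$. Weak continuity of $L$ gives $Lq=0$, and demi-closedness applied to $s_n$ gives $Uq=q$. Divide (3.2) by $r_n$. The right side tends to zero, so (B2) gives $f(z,q)\le0$ for all $z\in D$. By Lemma 2.1, $q\in\Omega$. Lemma 2.4 now shows that the whole sequence converges weakly to some $z^*\in\Omega$.

*Proof of (II).* The sequence $\{s_n\}$ is bounded and $s_n-Us_n\to0$. Demi-compactness, applied to the two coordinates in turn, gives a strongly convergent subsequence of $\{s_n\}$, and hence of $\{z_n\}$. Its limit is $z^*$ by (I). The nonincreasing sequence $\|z_n-z^*\|$ therefore tends to zero. $\square$

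**Remark 3.1** The proof in [4] transfers the fixed point residual from $s_n$ to $w_n$ and then to $z_n$. For this it estimates $z_{n+1}-z_n$ and $w_{n+1}-w_n$, and compares resolvents using $|r_{n+1}-r_n|\to0$. It also uses a Lipschitz bound for $P$ that demi-contractivity supplies only when one of the two points is fixed. Applying demi-closedness at $s_n$ removes all of these steps.

**Example 3.1** (The restriction $\beta<1-k$ is necessary) Fix $k\in(0,1)$. Take $H_1=H_2=H_3=C=Q=\mathbb R$ and $A=B=I$. Let $F,G,T,S,\phi,\varphi$ be zero, let $r_n=1$ and $\gamma_n=\frac12$, and put

$$Px=Rx=-\frac{1+k}{1-k}\,x.$$

Since $x-Px=2x/(1-k)$, (2.2) holds with equality, $I-P$ is demi-closed at zero, and $P$ is demi-compact. Also $\Omega=\{(0,0)\}$. Assumptions (A1)–(A6) are trivial. Assumption (A7) of [4] here asks, for each $x$, for a point $a$ with $(a-z)(z-x)<0$ for all $z$ outside a bounded set, and $a=x$ works.

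Starting from $x_1=y_1=1$, scheme (3.1) gives $u_n=v_n=x_n=y_n$ and

$$x_{n+1}=\Big(1-\frac{2\alpha_n}{1-k}\Big)x_n.$$

Let $\beta\in(k,1)$ satisfy $\beta\ge1-k$, and take $\alpha_n=\beta$. All hypotheses of [4, Theorem 3.1] hold. However, the multiplier is at most $-1$, so the sequence diverges. For instance, $k=\frac12$ and $\alpha_n=\frac34$ give $x_n=(-2)^{n-1}$.

## 4 Applications

In both cases below, the other hypotheses of Theorem 3.1 remain in force, including $\beta<1-k$ and $\Omega\ne\emptyset$. The convergence is weak, and it is strong when $P$ and $R$ are demi-compact.

### 4.1 Split equality convex optimization

Take $F=G=0$, $T=\nabla\psi$ and $S=\nabla\zeta$, where $\psi:H_1\to\mathbb R$ and $\zeta:H_2\to\mathbb R$ are convex and differentiable. Convexity gives (A3). Condition (A6) holds because a differentiable convex function of one real variable has a continuous derivative. Hence (3.1) converges to a pair $(x^*,y^*)$ such that $x^*$ minimizes $\psi+\phi$ on $C$, $y^*$ minimizes $\zeta+\varphi$ on $Q$, and $Ax^*=By^*$. The case $\psi=\zeta=0$ is the corrected form of [4, Theorem 4.2].

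### 4.2 Split equality mixed equilibrium problems

Take $\lambda_1=\lambda_2=1$ and $T=S=0$. Then (3.1) converges to a solution of the problem of Ma *et al.* [3]. This is the corrected form of [4, Theorem 4.3].
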